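\documentclass[twoside,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\bx}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\bz}{\mathbf z}
\newcommand{\St}{\mathrm{St}}

\begin{document}

\title{The edge of chaos of deep Stable neural networks:\\ large-depth limits and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinitely wide neural network (NN) with $\alpha$-Stable weights is a Stable stochastic process, whose spectral measure evolves with the depth through an infinite-dimensional nonlinear recursion. Favaro, Fortini and Peluchetti asked what becomes of the edge of chaos in this recursion, and whether heavy tails slow down the loss of information with depth. We answer both questions for sigmoidal activation functions, every $\alpha\in(0,2)$ and any finite number of inputs. There is a sharp transition, governed by a number $\chi$ which is the minimum over $s\in[1,2]$ of an explicit integral. If $\chi\le1$, all inputs collapse to the same output. If $\chi>1$, the outputs converge exponentially fast to a non-degenerate exchangeable Stable law that does not depend on the inputs. In particular, an ordered phase exists at infinite width, and the edge of chaos is an explicit curve. We then study the speed of the collapse. In the ordered phase, the mean squared distance between the representations of two inputs of equal norm is $\chi^{l+o(l)}$ at depth $l$. On the edge it is always $O(1/l)$, which is the Gaussian rate, and for Cauchy weights with the hyperbolic tangent its logarithm is of exact order $-l^{1/3}$. Thus heavy tails do not slow down the collapse on the edge of chaos, and they can make it much faster.
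\end{abstract}

\section{Introduction}\label{sec:intro}

A feed-forward neural network (NN) with Gaussian weights becomes a Gaussian stochastic process (SP) as its width grows, and the kernel of this SP is obtained by iterating one map through the layers \citep{Nea96,Mat18}. The large-depth behaviour of the iteration underlies much of the theory of initialization \citep{Poo16,Sch17,Hay19}. For an activation function $\phi$ such as $\tanh$, it is decided by the product of the weight variance and $\E[\phi'(Z)^2]$, where $Z$ has the stationary law of a pre-activation. When this product is below one the NN is ordered, and distinct inputs merge exponentially fast. When it is above one the NN is chaotic, and their correlation tends to a constant smaller than one. On the boundary, known as the edge of chaos, the squared distance between two inputs decays like $1/l$ with the depth $l$, which is why very deep NNs are initialized there.

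Heavy-tailed weights, proposed by \citet{Nea96} and \citet{Der06}, lead to different limits. We write $\St(\alpha,\sigma)$ for the law with characteristic function $\exp\{-\sigma^\alpha|t|^\alpha\}$, and $\|\bx\|_\alpha^\alpha=\sum_j|x_j|^\alpha$. Our starting point is the following result, which we recall for bounded activation functions. See \citet{Jun23} and \citet{Bor23} for other weights and activation functions.

\begin{theorem}[Deep Stable NNs, \citet{Fav23}]\label{thm:ffp}
Let $\alpha\in(0,2)$, $\sigma_w,\sigma_b>0$, and let $\phi$ be continuous and bounded. For $\bx\in\R^I$ let
\[
f_i^{(1)}(\bx,n)=\sum_{j=1}^I w^{(1)}_{i,j}x_j+b_i^{(1)},\qquad
f_i^{(l+1)}(\bx,n)=\frac1{n^{1/\alpha}}\sum_{j=1}^n w^{(l+1)}_{i,j}\phi(f_j^{(l)}(\bx,n))+b_i^{(l+1)},
\]
with independent $\St(\alpha,\sigma_w)$ weights and $\St(\alpha,\sigma_b)$ biases. Fix $l$ and inputs $\mathbf X=(\bx_1,\dots,\bx_k)$. As $n\to\infty$, the units of layer $l$ converge jointly in distribution to independent copies of a vector $f^{(l)}(\mathbf X)=(f^{(l)}(\bx_r))_{r\le k}$ with characteristic function $\exp\{-\gamma^{(l)}(\bt)\}$, where
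\begin{equation}\label{eq:rec}
\begin{split}
\gamma^{(1)}(\bt)&=\sigma_b^\alpha\Big|\sum_r t_r\Big|^\alpha+\sigma_w^\alpha\Big\|\sum_r t_r\bx_r\Big\|_\alpha^\alpha,\\
\gamma^{(l+1)}(\bt)&=\sigma_b^\alpha\Big|\sum_r t_r\Big|^\alpha+\sigma_w^\alpha\,\E\Big|\sum_r t_r\phi(f^{(l)}(\bx_r))\Big|^\alpha .
\end{split}
\end{equation}
\end{theorem}

\citet[Section 4.3]{Fav23} asked what role the Stable distribution plays in the edge of chaos, and suggested that it might slow down the convergence to the large-depth regime. The difficulty is that \eqref{eq:rec} does not close on finitely many parameters: already for two inputs, the state is a measure on the circle. The available predictions come from physics. \citet{Kus20} argued that infinitely wide Cauchy networks with activation functions like $\tanh$ are always chaotic. \citet{Xie25} located a transition in networks without biases at a weight scale of order $(\log n)^{-1/\alpha}$, which vanishes at infinite width. \citet{Qu22} studied the one-input recursion and the spectrum of the layerwise Jacobian, and proposed a critical region of positive area. A very recent preprint \citep{Levy26}, of which we have seen only excerpts, concerns linear chaos in L\'evy networks and draws on branching random walks. To our knowledge, there is no theorem on the large-depth behaviour of \eqref{eq:rec} for two or more inputs.

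\subsection{Our contributions}

We determine this behaviour. Let $\mu_q=\St(\alpha,q^{1/\alpha})$. If $f^{(l)}(\bx)\sim\mu_q$ then $f^{(l+1)}(\bx)\sim\mu_{V(q)}$, where
\[
V(q)=\sigma_b^\alpha+\sigma_w^\alpha V_0(q),\qquad V_0(q)=\int|\phi|^\alpha\,\dd\mu_q .
\]
Throughout the paper $\alpha\in(0,2)$, $\sigma_w,\sigma_b>0$, and we assume:
\begin{itemize}
\item[(A1)] $\phi\in C^2(\R)$, $\phi'>0$, and $\phi,\phi',\phi''$ are bounded;
\item[(A2)] there is $q_*$ such that the iterates $V^l(q)$ converge geometrically fast to $q_*$ for every $q>0$.
\end{itemize}
Assumption (A2) concerns a single input. It holds for all $\alpha,\sigma_w,\sigma_b$ if $\phi$ is odd and concave on $[0,\infty)$, as are $\tanh$, $\operatorname{erf}$ and $\arctan$, and it holds for the logistic function if $\alpha\ge1/e$ (Lemma \ref{lem:basic}). Let
\[
\Pi(\dd u)=\sigma_w^\alpha c_\alpha|u|^{-1-\alpha}\dd u,\qquad c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2),
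\]
be the L\'evy measure of $\St(\alpha,\sigma_w)$. We define
\begin{equation}\label{eq:lambda}
\lambda(s,q)=\iint |u|^s\,\phi'(z+u)^s\,|\phi(z+u)|^{\alpha-s}\,\Pi(\dd u)\,\mu_q(\dd z)\in(0,\infty],
\end{equation}
we write $\lambda(s)=\lambda(s,q_*)$, and we set
\begin{equation}\label{eq:chi}
\chi=\min_{1\le s\le2}\lambda(s).
\end{equation}
The minimum is finite and is attained at a point $s_*>\alpha$. Our first main result is the following.

\begin{theorem}[The phase transition]\label{thm:main}
Assume (A1) and (A2), and let $\bx_1,\dots,\bx_k$ be distinct inputs.
\begin{itemize}
\item[i)] If $\chi\le1$, then $f^{(l)}(\mathbf X)$ converges weakly, as $l\to\infty$, to $(Z,\dots,Z)$ with $Z\sim\mu_{q_*}$.
\item[ii)] If $\chi>1$, then $f^{(l)}(\mathbf X)$ converges weakly to $(Z^*_1,\dots,Z^*_k)$, where $(Z_r^*)_{r\ge1}$ is an exchangeable symmetric $\alpha$-Stable sequence whose law does not depend on the inputs. The limit has a density $p^*$ on $\R^k$. For large $l$ the vector $f^{(l)}(\mathbf X)$ has a density $p^{(l)}$, and
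\[
\|p^{(l)}-p^*\|_\infty\le C\theta^l\qquad\text{for some }C<\infty,\ \theta<1 .
\]
\end{itemize}
\end{theorem}

The function $\chi_0(q)=\sigma_w^{-\alpha}\min_{1\le s\le2}\lambda(s,q)$ does not involve $\sigma_w$ or $\sigma_b$. It gives the phase diagram in parametric form.

\begin{cor}[The edge of chaos]\label{cor:edge}
Let $\phi$ satisfy (A1) and be odd and concave on $[0,\infty)$. Then $q\chi_0(q)>V_0(q)$ for every $q>0$, and the set $\{\chi=1\}$ is the curve
\[
\sigma_w^\alpha=\frac1{\chi_0(q)},\qquad \sigma_b^\alpha=q-\frac{V_0(q)}{\chi_0(q)},\qquad q>0 .
\]
Each level curve $\{q_*=q\}$ of the positive quadrant consists of a non-empty ordered arc $0<\sigma_w^\alpha<1/\chi_0(q)$, one point of the edge, and a non-empty chaotic arc $1/\chi_0(q)<\sigma_w^\alpha<q/V_0(q)$.
\end{cor}

The chaotic arc is the one that ends on the axis $\sigma_b=0$. This agrees with the prediction that wide networks without biases are chaotic, and shows that biases restore an ordered phase.

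Our second main result concerns the speed of the collapse. Let
\[
D_l(\bx,\bx')=\E|\phi(f^{(l)}(\bx))-\phi(f^{(l)}(\bx'))|^2 ,
\]
which is the large-width limit of the squared distance per unit between the two hidden representations. If $\chi<1$, then $D_l^{1/l}\to\chi$ for distinct inputs with the same $\|\cdot\|_\alpha$ (Theorem \ref{thm:ordered}). If $\chi=1$, then $D_l=O(1/l)$. If moreover $1<s_*<\min(2,1+\alpha)$, then
\[
\exp\{-Cl^{1/3}\}\le D_l(\bx,\bx')\le\exp\{-cl^{1/3}\}
\]
for distinct inputs and large $l$ (Theorem \ref{thm:edge}). For Cauchy weights and $\phi=\tanh$ this holds along the whole edge. So the slowdown suggested by \citet{Fav23} does not occur on the edge of chaos.

The proofs represent \eqref{eq:rec} as a recursive process on a Poisson weighted infinite tree. The ordered phase corresponds to endogeny in the sense of \citet{Ald05}, and orthogonal expansions were applied to endogeny by \citet{War06}. Minimizing over a fractional moment is familiar from directed polymers on trees \citep{Der88}, and fractional moments also govern localization for L\'evy matrices \citep{Agg22}. The exponent $1/3$ goes back to critical branching with absorption \citep{Kes78}. We claim no priority for the use of fractional moments to measure infinitesimal perturbations. The work here is to control finite perturbations in the nonlinear recursion, and it has three parts. First, in the coordinate $\operatorname{sgn}(a)|a|^{\alpha/s}$ the inequalities of \citet{Enf69} and Minkowski turn $\lambda(s)$ into a global contraction factor; they require $s\le2$ and $s\ge1$, respectively. Second, a shadowing argument based on the monotonicity of $\phi$ shows that \eqref{eq:chi} is sharp. Third, we show that inputs which do not collapse are forgotten exponentially fast, essentially because a bounded function cannot be close to a non-constant affine one.

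\subsection{Organization of the paper}

Section \ref{sec:proof} proves Theorem \ref{thm:main} and Corollary \ref{cor:edge}. Section \ref{sec:rates} gives the rates in the ordered phase and on the edge of chaos. Section \ref{sec:disc} comments on the range $1\le s\le2$ and lists what remains open.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\bar\phi=\sup|\phi|$ and $J=\phi(\R)$. The range of $V$ is contained in $Q=[\sigma_b^\alpha,\sigma_b^\alpha+\sigma_w^\alpha\bar\phi^\alpha]$. The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on $\alpha,\phi,\sigma_w,\sigma_b$, on the exponent $s$ and on the inputs, but never on the depth. We write $\nu(h)=\int h\,\dd\nu$ and
\[
\square G(y,y';w,w')=G(y+w)-G(y'+w)-G(y+w')+G(y'+w').
\]
We use the Mecke formula \citep[Chapter 4]{Las17}: if $\mathcal N$ is a Poisson process with intensity $\Lambda$ and $F\ge0$, then the expected sum of $F(y_1,\dots,y_m,\mathcal N\setminus\{y_1,\dots,y_m\})$ over ordered $m$-tuples of distinct points of $\mathcal N$ is $\int\E F(y_1,\dots,y_m,\mathcal N)\,\dd\Lambda^{\otimes m}$. For standard facts on Stable laws we refer to \citet{Sam94}.

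\begin{lem}\label{lem:basic}
Assume (A1). Then (A2) holds if $\phi$ is odd and concave on $[0,\infty)$, or if $\phi$ is the logistic function and $\alpha\ge1/e$. Moreover, $\lambda(s,q)=\infty$ if $s\le\alpha$, and $\lambda(s,q)<\infty$ if $s\ge1$ and $\alpha<s<1+\alpha$. The minimum of $\lambda(\cdot,q)$ over $[1,2]$ is attained, positive and finite.
\end{lem}

\begin{proof}
Let $G(y)=|\phi(y)|^\alpha+|\phi(-y)|^\alpha$. In both cases $|yG'(y)|\le\alpha G(y)$ for $y>0$. In the first case this follows from $0\le y\phi'(y)\le\phi(y)$. In the second, a direct computation gives $|yG'(y)|/(\alpha G(y))\le ye^{-(\alpha\wedge1)y}\le1$. Since $V_0(q)=\frac12\int G(q^{1/\alpha}|z|)\mu_1(\dd z)$, we get $|qV'(q)|\le V(q)-\sigma_b^\alpha\le\theta V(q)$. Hence $t\mapsto\log V(e^t)$ is a strict contraction of $\R$, and (A2) follows. Next, with $Z\sim\mu_q$,
\begin{equation}\label{eq:lambda2}
\lambda(s,q)=\sigma_w^\alpha c_\alpha\int\phi'(y)^s|\phi(y)|^{\alpha-s}\,\E|y-Z|^{s-1-\alpha}\,\dd y .
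\end{equation}
The expectation is infinite if $s\le\alpha$, and it is bounded in $y$ if $\alpha<s<1+\alpha$. If $1\le s<1+\alpha$, then
\begin{equation}\label{eq:integrable}
\int\phi'(y)^s|\phi(y)|^{\alpha-s}\dd y\le C\int_J|a|^{\alpha-s}\dd a<\infty .
\end{equation}
Finally, $\lambda(\cdot,q)$ is lower semicontinuous by Fatou's lemma.
\end{proof}

\paragraph{The tree.}
Let $(\xi_j)_{j\ge1}$ be the points of a Poisson process with intensity $\Pi$, listed by decreasing modulus. Let $b\sim\St(\alpha,\sigma_b)$, and let the $U_j$ have law $P$ on $\R^k$, all these objects being independent. The signs of the $\xi_j$ are i.i.d.\ and symmetric, and $\sum\xi_j^2<\infty$, so the series
\begin{equation}\label{eq:series}
X=b\mathbf 1+\sum_{j\ge1}\xi_j\phi(U_j)
\end{equation}
converges a.s., where $\phi$ acts coordinatewise. Denote its law by $TP$. Computing its characteristic function shows that $T$ maps the law of $f^{(l)}(\mathbf X)$ to that of $f^{(l+1)}(\mathbf X)$. Consider the rooted tree in which every vertex has countably many children and carries an independent copy of $(b,(\xi_j))$. Let $\mathcal T_l$ be generated by the copies in generations $0,\dots,l-1$. If the vertices of generation $l$, called leaves, carry independent values with law $P$, and \eqref{eq:series} is applied upwards, then the value at the root has law $T^lP$.

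\paragraph{Random laws.}
By a \emph{random law} we mean a random probability measure $\nu$ on $\R$ whose mean is $\mu_q$ for some $q>0$. In \eqref{eq:series}, with $k=1$, draw each $U_j$ from an independent copy $\nu^j$ of $\nu$, and let $\mathcal R\nu$ be the conditional law of $X$ given $b$ and $(\xi_j,\nu^j)_{j\ge1}$. We write
\[
\nu_l=\mathcal R^l\nu,\qquad q_l=V^l(q).
\]
Let $Z_l,Z_l'$ be conditionally independent draws from $\nu_l$, and set
\[
A_l=\phi(Z_l),\qquad A_l'=\phi(Z_l'),\qquad \Delta(\nu_l)=\E|A_l-A_l'|^2 .
\]
Thus $\Delta(\nu_l)$ is twice the expected variance of $\phi$ under $\nu_l$. The pair $(Z_l,Z_l')$ is exchangeable with marginals $\mu_{q_l}$, and $T$ maps its law to that of $(Z_{l+1},Z_{l+1}')$. In particular,
\begin{equation}\label{eq:diff}
Z_{l+1}-Z_{l+1}'\sim\mu_d,\qquad d=\sigma_w^\alpha\E|A_l-A_l'|^\alpha\le\sigma_w^\alpha\Delta(\nu_l)^{\alpha/2}.
\end{equation}

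Two cases will be used. If $\nu=\mu_q$ is deterministic, then $\pi_l^q:=\mathcal R^l\mu_q$ is the conditional law of the root given $\mathcal T_l$; we write $\pi_l=\pi_l^{q_*}$. If the leaves carry copies of a pair $(U,Y)$, and $\nu$ is the conditional law of $U$ given $Y$, then $\nu_l$ is the conditional law of the root computed from the $U$'s, given $\mathcal T_l$ and all the $Y$'s. For every random law, $\E[\nu_l\mid\mathcal T_l]=\pi_l^q$.

\paragraph{A change of coordinate.}
For $s\in[1,2]$ with $s>\alpha$, let
\[
\Psi(a)=\operatorname{sgn}(a)|a|^{\alpha/s},\qquad \psi=\Psi\circ\phi,\qquad g_s(a,a')=|\Psi(a)-\Psi(a')|^s .
\]
By homogeneity, uniformly over distinct $a,a'\in J$,
\begin{equation}\label{eq:g}
g_s(a,a')\asymp|a-a'|^s(|a|\vee|a'|)^{\alpha-s},\qquad c|a-a'|^2\le g_s(a,a')\le C|a-a'|^\alpha .
\end{equation}
The next lemma allows us to replace the marginal laws by the stationary one.

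\begin{lem}\label{lem:lip}
Let $q\in Q$ and $l\ge1$. Let the leaves carry copies of $(U,\tilde U)$, where $U\sim\mu_q$ and $\tilde U=(q_*/q)^{1/\alpha}U$, and let $(X,\tilde X)$ be the value at the root. Then
\[
\E[1\wedge|X-\tilde X|^2]\le C^l|q-q_*|^{\alpha^2/4}.
\]
\end{lem}

\begin{proof}
Fix $s$ with $\max(1,\alpha)<s<\min(2,1+\alpha)$. Let $(A,A')$ be any random pair in $J^2$, and let $(Y,Y')=(b,b)+\sum_j\xi_j(A_j,A_j')$ be built from independent copies of it. We first show that
\begin{equation}\label{eq:onestep}
\E|\psi(Y)-\psi(Y')|^s\le C\,\E g_s(A,A').
\end{equation}
Without changing the law of $(Y,Y')$, we may take $b=\zeta_0N_0$ and $\xi_j=\zeta_jN_j$. Here the $N_j$ are standard Gaussian, $\zeta_0^2$ is positive $(\alpha/2)$-Stable, and $(\zeta_j)_{j\ge1}$ is a Poisson process on $(0,\infty)$ with intensity proportional to $\zeta^{-1-\alpha}$. For $\tau\in[0,1]$ let $Y_\tau=(1-\tau)Y+\tau Y'$, and define $A_\tau$ and $A_{j,\tau}$ likewise. Given everything but the $N_j$, the pair $(Y-Y',Y_\tau)$ is centered Gaussian, with standard deviations $\sigma$ and $\sigma_\tau$, say. Gaussian regression shows that the conditional mean of $|Y-Y'|^s$ given $Y_\tau=y$, multiplied by the density of $Y_\tau$ at $y$, is at most $C\sigma^s/\sigma_\tau$. Since $\int(\psi')^s<\infty$ by \eqref{eq:integrable},
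\[
\E|\psi(Y)-\psi(Y')|^s\le\int_0^1\E[|Y-Y'|^s\psi'(Y_\tau)^s]\,\dd\tau\le C\int_0^1\E[\sigma^s/\sigma_\tau]\,\dd\tau .
\]
Now $\sigma^s\le\sum_{j\ge1}\zeta_j^s|A_j-A_j'|^s$, and $\sigma_\tau^2\ge\zeta_0^2+\zeta_j^2A_{j,\tau}^2$ for every $j\ge1$. Hence
\[
\E[\sigma^s/\sigma_\tau]\le C\,\E\Big[|A-A'|^s\int_0^\infty\frac{\zeta^{s-1-\alpha}\,\dd\zeta}{(\zeta_0^2+\zeta^2A_\tau^2)^{1/2}}\Big]
\le C\,\E[\zeta_0^{s-\alpha-1}]\,\E[|A-A'|^s|A_\tau|^{\alpha-s}].
\]
All negative moments of $\zeta_0$ are finite, and $\int_0^1|A_\tau|^{\alpha-s}\dd\tau\le C(|A|\vee|A'|)^{\alpha-s}$ because $s-\alpha<1$. With \eqref{eq:g}, this proves \eqref{eq:onestep}.

At the leaves, $\E g_s(\phi(U),\phi(\tilde U))\le C\,\E(1\wedge|q-q_*||U|)^\alpha\le C|q-q_*|^{\alpha/2}$. Apply \eqref{eq:onestep} $l-1$ times. By \eqref{eq:g} and Jensen's inequality, $X-\tilde X\sim\mu_d$ with $d\le C^l|q-q_*|^{\alpha^2/4}$. Finally, $\int(1\wedge z^2)\mu_d(\dd z)\le Cd$.
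\end{proof}

Given finitely many inputs, (A2) lets us fix $\eta_0\in(0,1)$ with the following property. If $L$ is large and
\begin{equation}\label{eq:split}
l=\lfloor\eta_0L\rfloor,\qquad n=L-l,
\end{equation}
then the bound of Lemma \ref{lem:lip} is at most $C\theta^L$ whenever $\mu_q$ is the law of one of the $f^{(n)}(\bx_r)$. Realize $f^{(L)}$ at the root, with copies of $f^{(n)}$ in generation $l$. For each input, the rescaled root $\tilde X$ satisfies $\E|\phi(\tilde X)-\pi_l(\phi)|^2=\Delta(\pi_l)/2$, and $\pi_l(\phi)$ is the same for all inputs. Therefore
\begin{equation}\label{eq:reduce}
D_L(\bx,\bx')\le C\Delta(\pi_{\lfloor\eta_0L\rfloor})+C\theta^L .
\end{equation}

\subsection{Contraction}

\begin{lem}\label{lem:contr}
Let $(U,U')$ be exchangeable with marginals $\mu_q$, $q\in Q$. Let $(A,A')=(\phi(U),\phi(U'))$, and let $(X,X')$ be obtained from copies of $(U,U')$ by \eqref{eq:series}.
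\begin{itemize}
\item[i)] For every bounded measurable map $H$ from $\R$ to a separable Hilbert space,
\[
\E\|H(X)-H(X')\|^2\le\iint\E\|H(z+\xi A)-H(z+\xi A')\|^2\,\Pi(\dd\xi)\,\mu_{V(q)}(\dd z).
\]
\item[ii)] Let $s\in[1,2]$ with $\lambda(s,V(q))<\infty$, and let $\rho=\E g_s(A,A')$. Then
\[
\E g_s(\phi(X),\phi(X'))\le\lambda(s,V(q))\,\rho-c\rho^2 ,
\]
where $c>0$ does not depend on $q$ or on the law of $(U,U')$.
\end{itemize}
\end{lem}

\begin{proof}
The points $(Y_j,Y_j')=\xi_j(\phi(U_j),\phi(U_j'))$ form a Poisson process on $\R^2$. Its intensity $\Lambda$ is invariant under the exchange of the coordinates. Let $\varepsilon=(\varepsilon_j)$ be independent symmetric signs, exchange $Y_j$ and $Y_j'$ whenever $\varepsilon_j=-1$, and let $F(\varepsilon)$ be the resulting value of $H(X)$. Then $(F(\varepsilon),F(-\varepsilon))$ has the law of $(H(X),H(X'))$.

Given $b$ and the points, expand $F=\sum_S\hat F_S\prod_{j\in S}\varepsilon_j$ over finite sets $S$. Let $\partial_jF$ be the difference between $F$ and its value after $\varepsilon_j$ is flipped. For $i\ne i'$, the conditional means of $\|F(\varepsilon)-F(-\varepsilon)\|^2$, $\sum_j\|\partial_jF\|^2$ and $\|\partial_i\partial_{i'}F\|^2$ are
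\[
4\sum_{|S|\text{ odd}}\|\hat F_S\|^2,\qquad 4\sum_S|S|\,\|\hat F_S\|^2,\qquad 16\sum_{S\ni i,i'}\|\hat F_S\|^2 .
\]
Since $|S|-1_{\{|S|\text{ odd}\}}\ge2$ when $|S|\ge2$, we obtain Enflo's inequality with a remainder:
\begin{equation}\label{eq:enflo}
\E_\varepsilon\|F(\varepsilon)-F(-\varepsilon)\|^2\le\sum_j\E_\varepsilon\|\partial_jF\|^2-\tfrac12\E_\varepsilon\|\partial_i\partial_{i'}F\|^2 .
\end{equation}
By the Mecke formula, the expectation of the sum over $j$ is the right-hand side of i). This proves i).

For ii), take $H=\psi$ if $s=2$. If $s<2$, take $H=\Theta\circ\psi$, where
\[
\Theta(x)=k_s\big\{(x-\cdot)_+^{(s-1)/2}-(-\cdot)_+^{(s-1)/2}\big\}\in L^2(\R)
\]
is the kernel of \citet{Man68}, with $t_+^0=1_{\{t>0\}}$ and with $k_s$ chosen so that $\|\Theta(x)-\Theta(x')\|^2=|x-x'|^s$. In both cases $\|H(x)-H(x')\|^2=|\psi(x)-\psi(x')|^s$. For $t\neq0$, the substitution $u=\xi t$ gives the exact identity
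\[
\iint|\xi\psi'(z+\xi t)|^s\,\Pi(\dd\xi)\mu_{V(q)}(\dd z)=(\alpha/s)^s|t|^{\alpha-s}\lambda(s,V(q))=\lambda(s,V(q))\,\Psi'(t)^s .
\]
Since $\psi(z+\xi a)-\psi(z+\xi a')=\int_{a'}^a\xi\psi'(z+\xi t)\dd t$, Minkowski's integral inequality shows that the right-hand side of i) is at most $\lambda(s,V(q))\rho$.

It remains to bound the remainder in \eqref{eq:enflo} from below. We claim that there are $R<\infty$ and $\eta\in(0,1/2]$ such that
\begin{equation}\label{eq:second}
\int_{-R}^R\|H(z+\delta+\delta')-H(z+\delta)-H(z+\delta')+H(z)\|^2\dd z\ge c(\delta\delta')^s,\qquad0\le\delta,\delta'\le2\eta .
\end{equation}
Let $s<2$. Between $\psi(z+\delta\vee\delta')$ and $\psi(z+\delta+\delta')$, the second difference equals $k_s(\psi(z+\delta+\delta')-\cdot)^{(s-1)/2}$. Since $\psi'$ is bounded below on compact sets, the integrand is at least $c(\delta\wedge\delta')^s\ge c(\delta\delta')^s$. Let $s=2$. As $\psi$ is not affine, there is a smooth $\omega$, supported in some $[-R,R]$, with $\int\psi\omega''\neq0$. The integral of the second difference against $\omega$ is $\delta\delta'(\int\psi\omega''+o(1))$ as $\delta,\delta'\to0$, and \eqref{eq:second} follows from the Cauchy--Schwarz inequality.

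Let $\mathcal A=\{(y,y'):\eta/2\le|y|\vee|y'|\le\eta\}$. Then $\Lambda(\mathcal A)\le C$, and by scaling and \eqref{eq:g},
\begin{equation}\label{eq:annulus}
\int_{\mathcal A}|y-y'|^s\,\dd\Lambda=c\,\E[|A-A'|^s(|A|\vee|A'|)^{\alpha-s}]\ge c\rho .
\end{equation}
When exactly two points lie in $\mathcal A$, let $i,i'$ be their indices; otherwise discard the remainder. The expected remainder is then
\[
\tfrac14e^{-\Lambda(\mathcal A)}\iint_{\mathcal A\times\mathcal A}\E\|\square H(W+y,W+y';w,w')\|^2\,\Lambda(\dd y,\dd y')\Lambda(\dd w,\dd w'),
\]
where $W$ is the sum of $b$ and of the first coordinates of the points outside $\mathcal A$. Write $W=W_1+W_2$, where $W_1$ collects the $Y_j$ with $|Y_j|>1$. The variable $W_1$ is compound Poisson with jump measure $V_0(q)\Pi$ restricted to $\{|y|>1\}$, so its two-jump component has a density bounded below on compact sets. The variable $W_2$ is independent of $W_1$. Also $\Prob(|W_2|>t)\le2\Prob(|X|>t)$, because $X-W_2$ is symmetric and independent of $W_2$. Thus the law of $W$ dominates $c$ times the Lebesgue measure on $[-R-1,R+1]$. By \eqref{eq:second}, with $\delta=|y-y'|$ and $\delta'=|w-w'|$, and by \eqref{eq:annulus}, the expected remainder is at least $c\rho^2$.
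\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} i)]
Let $\rho_l=\E g_{s_*}(A_l,A_l')$ for the random laws $\pi_l$. By Lemma \ref{lem:contr}, $\rho_{l+1}\le\chi\rho_l-c\rho_l^2$. If $\chi\le1$, it follows from this and \eqref{eq:g} that
\begin{equation}\label{eq:stat}
\Delta(\pi_l)\le C\rho_l\le C\min(\chi^l,1/l).
\end{equation}
By \eqref{eq:reduce}, $D_l(\bx,\bx')\to0$ for every pair of inputs. By \eqref{eq:rec}, $f^{(l)}(\bx)-f^{(l)}(\bx')\to0$ in probability, and by (A2) each marginal converges to $\mu_{q_*}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
The level curve $\{q_*=q\}$ is given by $\sigma_b^\alpha=q-\sigma_w^\alpha V_0(q)$ with $0<\sigma_w^\alpha<q/V_0(q)$, and on it $\chi=\sigma_w^\alpha\chi_0(q)$. So we only need to show that $q\chi_0(q)>V_0(q)$. For a fixed $q$, the proof of Lemma \ref{lem:contr} is also valid when $\sigma_b=0$. Take $\sigma_b=0$ and $\sigma_w^\alpha=q/V_0(q)$. Since $\phi$ is odd, the law of the exchangeable pair $(U,-U)$, $U\sim\mu_q$, is a fixed point of $T$. Hence $0<\rho\le\sigma_w^\alpha\chi_0(q)\rho-c\rho^2$, and so $\sigma_w^\alpha\chi_0(q)>1$.
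\end{proof}

\subsection{Sharpness of the contraction factor}

Given a random law $\nu$, let $\Lambda_l$ be the image of $\Pi\otimes\mathrm{Law}(A_l,A_l')$ under $(\xi,a,a')\mapsto(\xi a,\xi a')$.

\begin{lem}\label{lem:hoeff}
Let $h:J\to\R$ be bounded and measurable, let $l\ge1$, and let $G(u)=\int h(\phi(z+u))\nu_l(\dd z)$. Then
\[
\E|h(A_l)-h(A_l')|^2\ge\int\E|G(y)-G(y')|^2\,\dd\Lambda_{l-1}+\frac14\iint\E|\square G|^2\,\dd\Lambda_{l-1}\,\dd\Lambda_{l-1}.
\]
In particular $\Delta(\nu_l)\ge c\Delta(\nu_{l-1})$, with $c$ independent of $\nu$.
\end{lem}

\begin{proof}
Build $\nu_l$ from copies $\nu^j$ of $\nu_{l-1}$. Given $b$ and $(\xi_j,\nu^j)_j$, the variable $F=h(\phi(X))$ is a function of the independent variables $U_j$, and the left-hand side is twice its expected conditional variance. This variance is at least the sum of the squared norms of the Hoeffding components of orders one and two \citep{Efr81}. The component indexed by $j$ has squared norm equal to half the mean of $|G^j(\xi_j\phi(U_j))-G^j(\xi_j\phi(U_j'))|^2$. Here $U_j'$ is a second draw from $\nu^j$, and $G^j$ is defined like $G$ with the $j$-th point removed. Similarly, the component indexed by $\{i,j\}$ has squared norm equal to one quarter of the mean of $|\square G^{i,j}|^2$. Summing over points and over unordered pairs, the Mecke formula gives the inequality.

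For the last claim take $h(a)=a$, keep only the first term and only $\xi\in[1,2]$, and replace $G$ by $\E G$ using Jensen's inequality. The derivative of $\E G$ is $\int\phi'(z+u)\mu_{q_l}(\dd z)$, which is bounded below for $|u|\le2\bar\phi$ and $q_l\in Q$.
\end{proof}

We now follow one path of the tree. For $\bz,\boldsymbol\xi\in\R^m$ and $a_0\neq0$, let
\[
u_j=\xi_ja_{j-1},\qquad y_j=z_j+u_j,\qquad a_j=\phi(y_j),\qquad F_{\bz}(a_0)=a_m ,
\]
where the dependence of $F_{\bz}$ on $\boldsymbol\xi$ is understood. Define
\[
M(u,z)=\frac{|u|\,\phi'(z+u)}{|\phi(z+u)|},\qquad S_j=\sum_{i=1}^j\log M(u_i,z_i),\qquad S_0=0 .
\]
The chain rule and the successive substitutions $\xi_j\mapsto u_j$ give, outside a null set,
\begin{equation}\label{eq:path}
|F_{\bz}'(a_0)|=e^{S_m}\Big|\frac{a_m}{a_0}\Big|,\qquad
\Pi^{\otimes m}(\dd\boldsymbol\xi)=\Big|\frac{a_0}{a_m}\Big|^\alpha\prod_{j=1}^m|\phi(z_j+u_j)|^\alpha\,\Pi(\dd u_j).
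\end{equation}
Thus the steps decouple in the variables $(u_j,z_j)$. Note that $\lambda(s)=\int M^s\,\dd\mathbf n$, where
\[
\mathbf n(\dd u,\dd z)=|\phi(z+u)|^\alpha\,\Pi(\dd u)\,\mu_{q_*}(\dd z).
\]
For $R\ge1$ let
\[
\mathcal B_R=\{(u,z):R^{-1}\le|u|\le R,\ \phi'(z+u)\ge R^{-1},\ |\phi(z+u)|\ge R^{-1}\}.
\]

\begin{lem}\label{lem:shadow}
Let $\nu$ be a random law, $m,N\ge1$ integers, $R\ge1$ and $\epsilon>0$. Put
\[
\mathbf n_j(\dd u,\dd z)=1_{\mathcal B_R}(u,z)\,|\phi(z+u)|^\alpha\,\Pi(\dd u)\,\Prob(Z_j\in\dd z,\ |Z_j-Z_j'|\le\epsilon),
\]
and let $\mathcal E$ be the set of $(u_j,z_j)_{j\le m}$ such that
\begin{equation}\label{eq:E}
e^{S_j}\Big(\frac1N+R\epsilon\sum_{i=0}^je^{-S_i}\Big)\le\frac1{4mR^2\|\phi''\|_\infty},\qquad0\le j<m .
\end{equation}
Then, with $c$ depending only on $\alpha$ and $\bar\phi$,
\[
\Delta(\nu_m)\ge\frac{c\,\Delta(\nu)}{R^2N}\int_{\mathcal E}e^{2S_m}\,\dd(\mathbf n_1\otimes\dots\otimes\mathbf n_m).
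\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:hoeff} $m$ times, starting from $h(a)=a$ and keeping only the first term. This gives $\Delta(\nu_m)\ge\E\,\Xi(A_0,A_0')$, where
\[
\Xi(a,a')=\int\E\big[(F_{\mathbf Z}(a)-F_{\mathbf Z}(a'))(F_{\mathbf Z'}(a)-F_{\mathbf Z'}(a'))\big]\,\Pi^{\otimes m}(\dd\boldsymbol\xi)
\]
and the pairs $(Z_j,Z_j')$, $j\le m$, are taken to be independent. Let $\ell=|a-a'|>0$. The segment between $a$ and $a'$ contains a segment of length $\ell/4$ at distance at least $\ell/4$ from zero. Divide the latter into $N$ equal intervals $\mathcal I$. The maps $F_{\mathbf Z}$ and $F_{\mathbf Z'}$ are monotone in the same direction, so the product in the definition of $\Xi$ is at least $\sum_{\mathcal I}|F_{\mathbf Z}(\mathcal I)|\,|F_{\mathbf Z'}(\mathcal I)|$, where $|\cdot|$ denotes length.

Fix $\mathcal I$ and $a_0\in\mathcal I$. Suppose that the path $(u_j,z_j)_j$ from $a_0$ lies in $\mathcal E\cap\mathcal B_R^m$. Consider a second path, with the same $\boldsymbol\xi$, with $\tilde a_0\in\mathcal I$ and with $|\tilde z_j-z_j|\le\epsilon$. Let $t_j=R\epsilon+|\tilde a_j-a_j|/|a_j|$. Then $t_0\le R\epsilon+1/N$ and $|\tilde y_j-y_j|\le|u_j|t_{j-1}\le Rt_{j-1}$. If
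\begin{equation}\label{eq:close}
Rt_{j-1}\le\frac1{2mR\|\phi''\|_\infty},
\end{equation}
then $|\phi'(y)/\phi'(y_j)-1|\le1/(2m)$ for all $y$ between $y_j$ and $\tilde y_j$, and consequently
\[
t_j\le R\epsilon+\big(1+\tfrac1{2m}\big)M(u_j,z_j)\,t_{j-1}.
\]
As $(1+1/(2m))^m\le2$, induction shows that $t_j$ is at most twice the left-hand side of \eqref{eq:E}, and that \eqref{eq:close} holds for every $j\le m$. As $(1-1/(2m))^m\ge1/2$, we get $|F_{\tilde\bz}'(\tilde a_0)|\ge\frac12|F_{\bz}'(a_0)|$. Using this with $\bz=\mathbf Z$ and with $\tilde\bz$ equal to $\mathbf Z$ and to $\mathbf Z'$, we find
\[
|F_{\mathbf Z}(\mathcal I)|\,|F_{\mathbf Z'}(\mathcal I)|\ge\tfrac14|\mathcal I|^2|F_{\mathbf Z}'(a_0)|^2
\]
whenever the path lies in $\mathcal E\cap\mathcal B_R^m$ and $\max_j|Z_j-Z_j'|\le\epsilon$. Integrate by means of \eqref{eq:path}, note that $|a_m/a_0|^{2-\alpha}\ge R^{-2}\bar\phi^{\alpha-2}$ and $|\mathcal I|=\ell/(4N)$, and sum over the $N$ intervals. This bounds $\Xi(a,a')/\ell^2$ from below as required.
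\end{proof}

\begin{lem}\label{lem:unstable}
Let $\nu$ be a random law with $\Delta(\nu)>0$. If $\chi>1$, then $\inf_l\Delta(\nu_l)>0$. If $\chi\le1$, then $\liminf_l\Delta(\nu_l)^{1/l}\ge\chi$.
\end{lem}

\begin{proof}
Fix $0<\kappa<\chi$. The functions $\lambda_R(s)=\int_{\mathcal B_R}M^s\dd\mathbf n$ are smooth and increase to $\lambda$ as $R\to\infty$. By compactness, their minima $\chi_R$ over $[1,2]$ increase to $\chi$. Fix $R$ and $\eta>0$ with $\chi_Re^{-4\eta}>\kappa$. Let $s$ minimize $\lambda_R$ on $[1,2]$, and let $v=\lambda_R'(s)/\lambda_R(s)$. Then $v\ge0$ if $s=1$, $v=0$ if $1<s<2$, and $v\le0$ if $s=2$. In all three cases
\begin{equation}\label{eq:key}
(2-s)v=v_+:=\max(v,0).
\end{equation}
Under the product of the probability measures $\chi_R^{-1}1_{\mathcal B_R}M^s\mathbf n$, the sequence $S_j$ is a random walk with bounded steps of mean $v$. So, for large $m$, the event $\mathcal E_0=\{\max_{j\le m}|S_j-jv|\le\eta m\}$ has probability at least $1/2$. By \eqref{eq:key},
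\[
\int_{\mathcal E_0\cap\mathcal B_R^m}e^{2S_m}\,\dd\mathbf n^{\otimes m}\ge\tfrac12\chi_R^m\,e^{(v_+-\eta)m}.
\]
Take $N=\lceil e^{(v_++2\eta)m}\rceil$, so that $e^{S_j}/N\le e^{-\eta m}$ on $\mathcal E_0$. We can fix first $m$ large, and then $\epsilon$ small, so that $\mathcal E_0\subset\mathcal E$ and
\[
\frac c{R^2N}\int_{\mathcal E_0\cap\mathcal B_R^m}e^{2S_m}\,\dd\mathbf n^{\otimes m}\ge2\kappa^m ,
\]
where $c$ is the constant of Lemma \ref{lem:shadow}.

Consider random laws whose parameter $q$ tends to $q_*$ and whose $\Delta$ tends to $0$. By \eqref{eq:diff} and induction, $Z_j-Z_j'\to0$ in probability for $1\le j\le m$. Hence $\mathbf n_j\to1_{\mathcal B_R}\mathbf n$ in total variation. By Lemma \ref{lem:shadow}, there is $\delta>0$ such that $\Delta(\nu_{l+m})\ge\kappa^m\Delta(\nu_l)$ whenever $|q_l-q_*|\le\delta$ and $\Delta(\nu_l)\le\delta$. By Lemma \ref{lem:hoeff} and (A2), all the $\Delta(\nu_l)$ are positive, and for large $l$
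\[
\Delta(\nu_{l+m})\ge\min\{\kappa^m\Delta(\nu_l),\ c^m\delta\}.
\]
Take $\kappa=1$ if $\chi>1$, and let $\kappa\uparrow\chi$ otherwise.
\end{proof}

\subsection{Loss of memory}

\begin{lem}\label{lem:dens}
Fix $\delta>0$. For every random law $\nu$ with $\Delta(\nu)\ge\delta$, the pair $(Z_1,Z_1')$ has a smooth density $p$ with $\|\partial_1\partial_2p\|_{L^1}\le C$, and $p$ is bounded below by a positive constant on each compact set. The constants depend on $\nu$ only through $\delta$.
\end{lem}

\begin{proof}
Let $e^{-\gamma}$ be the characteristic function of the pair. For $|\bt|=1$, conditional independence gives
\[
C\ge\gamma(\bt)\ge c\,\E|t_1A_0+t_2A_0'|^2\ge c\,\Delta(\nu)/2 .
\]
Let $\Phi$ be the characteristic function of the part of the pair made of jumps of norm at most one. The L\'evy measure has bounded mass outside the unit disc, so $0<\Phi(\bt)\le Ce^{-c|\bt|^\alpha}$. The first two derivatives of $\log\Phi$ are bounded by $C(1+|\bt|)$. Therefore $t_1t_2\Phi$ is bounded in the Sobolev space $H^2(\R^2)$, and its inverse Fourier transform is bounded in $L^1$. Convolution with the law of the remaining jumps preserves this bound.

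By the Gaussian representation in the proof of Lemma \ref{lem:lip}, a non-degenerate symmetric Stable law is a mixture of non-degenerate centered Gaussian laws, so its density is positive. The laws with $c\le\gamma\le C$ on the unit circle have spectral measures of bounded mass, and form a compact family. On this family the density depends continuously on the law in the sup-norm, by Fourier inversion. This gives the lower bound.
\end{proof}

\begin{lem}\label{lem:memory}
Let $\nu$ be a random law with mean $\mu_q$ such that $\Delta(\nu_j)\ge\delta>0$ for all $j\ge0$. Then, for every measurable $h:\R\to[-1,1]$ and every $l\ge1$,
\[
\E|\nu_l(h)-\pi_l^q(h)|^2\le C\theta^l ,
\]
where $C$ and $\theta<1$ depend on $\nu$ only through $\delta$.
\end{lem}

\begin{proof}
Take independent copies of $\nu_1,\dots,\nu_l$, denoted by the same letters. Define backwards
\[
h_l=h\circ\phi^{-1},\qquad G_j(u)=\int h_j(\phi(z+u))\,\nu_j(\dd z),\qquad h_{j-1}(a)=G_j(\xi_ja).
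\]
Thus $h_j$ depends on $(\xi_i,\nu_i)_{i>j}$, and $G_j$ depends on these variables and on $\nu_j$. Let $\|\cdot\|$ be the $L^2$ norm with respect to these variables, each $\xi_i$ being integrated against $\Pi$. Put
\[
d_j=\sup_{a,a'\in J}\|h_j(a)-h_j(a')\|^2,\qquad E_j=\E\|h_j(A_j)-h_j(A_j')\|^2\le d_j .
\]
Clearly $d_l\le4$.

\emph{Step 1: it suffices to bound $d_0$.} Given $\mathcal T_l$, the variable $\nu_l(h)$ of the statement is a function of the independent copies $\nu^v$ of $\nu$ at the leaves $v$, and its conditional mean is $\pi_l^q(h)$. For each leaf it equals $\nu^v(h^v\circ\phi)$. Here $h^v$ is built like $h_0$, from the weights along the path from $v$ to the root and from the conditional laws of the sums \eqref{eq:series} with this path removed. It does not depend on $\nu^v$. The Efron--Stein inequality and $l$ applications of the Mecke formula give
\[
\E|\nu_l(h)-\pi_l^q(h)|^2\le\tfrac12\E\|\nu(h_0\circ\phi)-\nu'(h_0\circ\phi)\|^2\le d_0 ,
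\]
where $\nu'$ is an independent copy of $\nu$.

\emph{Step 2: smoothing.} Let $1\le j\le l$, suppose that $d_j<\infty$, and put $\hat G=G_j-G_j(0)$. By Jensen's inequality, $\|\hat G(u)\|^2\le d_j$. Let $H(z)=h_j(\phi(z))-h_j(\phi(0))$, and let $p$ be the density of $(Z_j,Z_j')$. Then $\|\hat G(u)-\hat G(u')\|^2$ is the integral of $\langle H(z),H(z')\rangle$ against
\[
p(z-u,z'-u)-p(z-u',z'-u)-p(z-u,z'-u')+p(z-u',z'-u').
\]
By Lemma \ref{lem:dens}, $\|\hat G(u)-\hat G(u')\|^2\le Cd_j|u-u'|^2$. By the scaling of $\Pi$,
\begin{equation}\label{eq:smooth}
d_{j-1}\le4\bar\phi^\alpha\int\|\hat G(u)\|^2\,\Pi(\dd u)\le Cd_j\int(1\wedge u^2)\,\Pi(\dd u)\le Cd_j .
\end{equation}
In particular, all the $d_j$ are finite.

\emph{Step 3: a dichotomy.} Let $2\le j\le l$ and $\mathcal Q_j=\iint\|\square\hat G\|^2\dd\Lambda_{j-1}\dd\Lambda_{j-1}$. We claim that either $d_{j-1}\le d_j/2$ or $\mathcal Q_j\ge cd_j$. By homogeneity we may assume that $d_j=1$ and $d_{j-1}>1/2$. By \eqref{eq:smooth}, there are constants $R,\eta>0$ such that $\|\hat G(u_0)\|>2\eta$ for some $|u_0|\le R$. Choose $n$ with $2^{-n}\le\eta$. Since
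\[
\hat G(u_0)=2^{-n}\hat G(2^nu_0)-\sum_{i=0}^{n-1}2^{-i-1}\big\{\hat G(2^{i+1}u_0)-2\hat G(2^iu_0)\big\},
\]
there is $|u|\le2^nR$ such that, for every $x$,
\[
\|\square\hat G(x+u,x;-x+u,-x)\|=\|\hat G(2u)-2\hat G(u)\|>\eta .
\]
The set $\mathcal C=\{(\xi a,\xi a'):\xi\ne0,\ a,a'\in J\}$ is an open cone containing $\pm(1,1)$. Fix $x$, depending only on $2^nR$ and $\phi$, so large that $(x+u,x)$ and $(-x+u,-x)$ belong to $\mathcal C$ for all $|u|\le2^nR$. By Lemma \ref{lem:dens} and (A1), the measure $\Lambda_{j-1}$ has a density bounded below on compact subsets of $\mathcal C$, uniformly in $j$. By the Lipschitz bound of Step 2, $\|\square\hat G\|\ge\eta/2$ on the product of two discs of fixed radius around these two points. So $\mathcal Q_j\ge c$, as claimed.

\emph{Step 4: conclusion.} Integrating Lemma \ref{lem:hoeff} with respect to the variables of $h_j$ gives $E_j\ge E_{j-1}+\mathcal Q_j/4$. By Step 3 and \eqref{eq:smooth}, there is $C_1$ such that $d_{j-1}\le d_j/2+C_1(E_j-E_{j-1})$ for $2\le j\le l$. Since $E_j\le d_j$,
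\[
d_{j-1}+C_1E_{j-1}\le\tfrac12d_j+C_1E_j\le\frac{C_1+1/2}{C_1+1}\,(d_j+C_1E_j).
\]
Hence $d_0\le Cd_1\le C\theta^l$.
\end{proof}

\subsection{Convergence in the chaotic phase}

We now prove Theorem \ref{thm:main} ii). Let $\chi>1$. The sequence $(\pi_l)$ is a martingale of probability measures with respect to $(\mathcal T_l)$, with mean $\mu_{q_*}$. So it converges weakly, a.s., to a random law $\pi$. By Lemma \ref{lem:unstable}, $\inf_l\Delta(\pi_l)>0$, and hence $\Delta(\pi)>0$. Apply Lemma \ref{lem:memory} to $\nu=\pi_n$ and let $n\to\infty$. For continuous $h$ with $|h|\le1$ we get
\begin{equation}\label{eq:mart}
\E|\pi(h)-\pi_l(h)|^2\le C\theta^l .
\end{equation}
Let $(Z_r^*)_{r\ge1}$ be conditionally independent draws from $\pi$. This sequence is exchangeable, and its law does not involve the inputs.

Suppose first that $f^{(n_0)}(\mathbf X)$ has a density for some $n_0$. Let $\nu^{r,n}$ be the conditional law of $f^{(n)}(\bx_r)$ given $f^{(n)}(\bx_1),\dots,f^{(n)}(\bx_{r-1})$. Then $\Delta(\nu^{r,n_0})>0$. For $n\ge n_0$ and $j\ge0$,
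\[
\Delta(\mathcal R^j\nu^{r,n})\ge\Delta(\mathcal R^{j+n-n_0}\nu^{r,n_0})\ge\delta>0 .
\]
The first inequality holds because continuing the tree down to layer $n_0$ enlarges the conditioning $\sigma$-algebra, and so decreases the expected conditional variance. The second is Lemma \ref{lem:unstable}.

Let $L$ be large, take $l$ and $n$ as in \eqref{eq:split}, and realize $f^{(L)}(\mathbf X)=(X_1,\dots,X_k)$ at the root, with copies of $f^{(n)}(\mathbf X)$ at the leaves. Let $\mathcal F_r$ be generated by $\mathcal T_l$ and by the first $r-1$ coordinates of all the leaves, and let $h_r(x)=e^{\mathrm it_rx}$. Then $\E[h_r(X_r)\mid\mathcal F_r]=(\mathcal R^l\nu^{r,n})(h_r)$. By Lemmas \ref{lem:memory} and \ref{lem:lip},
\[
\big\|\E[h_r(X_r)\mid\mathcal F_r]-\pi_l(h_r)\big\|_{L^2(\Prob)}\le C(1+|\bt|)\theta^L .
\]
The variables $X_1,\dots,X_{r-1}$ and $\pi_l$ are $\mathcal F_r$-measurable. So, in $\E\prod_rh_r(X_r)$, we may replace $h_r(X_r)$ by $\pi_l(h_r)$ successively for $r=k,\dots,1$, with this error at each step. Together with \eqref{eq:mart}, this gives
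\[
\Big|e^{-\gamma^{(L)}(\bt)}-\E\,e^{\mathrm i\sum_rt_rZ_r^*}\Big|\le C(1+|\bt|)\theta^L .
\]
Thus $f^{(L)}(\mathbf X)$ converges weakly to $(Z_1^*,\dots,Z_k^*)$. The functions $\gamma^{(L)}$ are homogeneous of degree $\alpha$ and uniformly bounded on the unit sphere. Hence the limit is symmetric $\alpha$-Stable, and its exponent $\gamma^*$ satisfies
\begin{equation}\label{eq:exponent}
|\gamma^{(L)}(\bt)-\gamma^*(\bt)|\le C\theta^L|\bt|^\alpha .
\end{equation}

It remains to remove the assumption on $n_0$. For two distinct inputs it holds with $n_0=1$, because $\sigma_b>0$ implies that $\gamma^{(1)}$ vanishes only at the origin. For $k$ distinct inputs, apply what we have proved to each pair. As $n\to\infty$,
\[
\E[\phi(f^{(n)}(\bx_r))\phi(f^{(n)}(\bx_{r'}))]\longrightarrow\E[\pi(\phi)^2]+\tfrac12\Delta(\pi)1_{\{r=r'\}},
\]
and the limit is a positive definite matrix. Since $|y|^\alpha\ge cy^2$ on bounded sets, \eqref{eq:rec} gives $\gamma^{(n)}(\bt)\ge c|\bt|^\alpha$ for all large $n$. So $f^{(n)}(\mathbf X)$ has a density for large $n$, the bound \eqref{eq:exponent} holds, and $\gamma^*(\bt)\ge c|\bt|^\alpha$. By Fourier inversion,
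\[
\|p^{(L)}-p^*\|_\infty\le C\theta^L\int_{\R^k}|\bt|^\alpha e^{-c|\bt|^\alpha}\dd\bt .
\]
This completes the proof of Theorem \ref{thm:main}.\qed

\section{Convergence rates}\label{sec:rates}

In this section $\chi\le1$, the inputs $\bx\ne\bx'$ are fixed, and $D_l=D_l(\bx,\bx')$. Let $\nu$ be the conditional law of $f^{(1)}(\bx)$ given $f^{(1)}(\bx')$. The pair has a density, so $\Delta(\nu)>0$. On the tree, $f^{(l+1)}(\bx')$ is measurable with respect to the $\sigma$-algebra that defines $\nu_l$. Hence
\begin{equation}\label{eq:lower}
D_{l+1}\ge\tfrac12\Delta(\nu_l).
\end{equation}

\subsection{The ordered phase}

\begin{theorem}[The ordered phase]\label{thm:ordered}
Assume (A1), (A2) and $\chi<1$. Then
\[
\chi\le\liminf_lD_l^{1/l}\le\limsup_lD_l^{1/l}<1 .
\]
If $\|\bx\|_\alpha=\|\bx'\|_\alpha$, then $D_l^{1/l}\to\chi$.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:lower} and Lemma \ref{lem:unstable}, and the upper bound from \eqref{eq:reduce} and \eqref{eq:stat}. If $\|\bx\|_\alpha=\|\bx'\|_\alpha$, then $f^{(1)}(\bx)$ and $f^{(1)}(\bx')$ have the same law $\mu_q$. Comparing both activations at the root with $\pi_l^q(\phi)$ gives $D_{l+1}\le2\Delta(\pi_l^q)$. A symmetric Stable density is positive, continuous, and asymptotic to a multiple of $|z|^{-1-\alpha}$. So $\dd\mu_{q_l}/\dd\mu_{q_*}\to1$ uniformly, and $\lambda(s_*,q_l)\to\chi$. Lemma \ref{lem:contr} ii) and \eqref{eq:g} now give $\limsup_l\Delta(\pi_l^q)^{1/l}\le\chi$.
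\end{proof}

Thus $1/\log(1/\chi)$ is the exact depth scale of the ordered phase, and $\chi$ plays the role that the mean squared Jacobian plays for Gaussian weights.

\subsection{The edge of chaos}

The next two lemmas assume that
\begin{equation}\label{eq:interior}
\chi=1\qquad\text{and}\qquad1<s_*<\min(2,1+\alpha).
\end{equation}
Write $s=s_*$. Then $\mathbf p=M^s\mathbf n$ is a probability measure. The estimates \eqref{eq:lambda2} and \eqref{eq:integrable} allow for a small change of each exponent. Hence, for some $\beta\in(0,1)$, the functions $|u|^{\pm\beta}$, $\phi'(z+u)^{-\beta}$ and $|\phi(z+u)|^{-\beta}$ are $\mathbf p$-integrable. It follows that
\begin{equation}\label{eq:tail}
\mathbf p(\mathcal B_R^c)\le CR^{-\beta},
\end{equation}
and that $|\log M|$ has an exponential moment under $\mathbf p$. The mean of $\log M$ is $\lambda'(s)=0$, since $s$ is an interior minimum. Its variance is positive, since $u$ has a continuous law given $z+u$. So $S_j$ is a centered random walk with finite positive variance under products of $\mathbf p$.

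\begin{lem}\label{lem:upper}
Under \eqref{eq:interior}, $\Delta(\pi_l)\le C\exp\{-cl^{1/3}\}$.
\end{lem}

\begin{proof}
Let $\rho_l=\E g_s(A_l,A_l')$ for the random laws $\pi_l$, and let $\mathbf m=(\Pi\otimes\mu_{q_*})^{\otimes m}$, a measure on the variables $(\xi_j,z_j)_{j\le m}$. Applying Lemma \ref{lem:contr} i) $m$ times,
\begin{equation}\label{eq:multi}
\rho_{l+m}\le\E\int|\Psi(F_{\bz}(A_l))-\Psi(F_{\bz}(A_l'))|^s\,\dd\mathbf m .
\end{equation}
For $t\in J\setminus\{0\}$ let $\mathcal D(t)=|(\Psi\circ F_{\bz})'(t)|/\Psi'(t)$. By \eqref{eq:path}, for the path from $a_0=t$ we have $\mathcal D(t)=e^{S_m}|a_m/t|^{\alpha/s}$, and the measure $\mathcal D(t)^s\,\dd\mathbf m$ is $\mathbf p^{\otimes m}$ in the variables $(u_j,z_j)$. Moreover,
\[
\log\mathcal D(t)\ge S_m+(\alpha/s)\log(|a_m|/\bar\phi),
\]
and the law of the last term depends neither on $m$ nor on $t$. By the central limit theorem there is $\eta>0$ such that, with $K_m=e^{\eta\sqrt m}$, for all large $m$ and all $t$,
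\[
\int\mathcal D(t)^s1_{\{\mathcal D(t)\le K_m\}}\,\dd\mathbf m\le\tfrac23 .
\]
Let $a'<a$ in $J$. By monotonicity,
\[
|\Psi(F_{\bz}(a))-\Psi(F_{\bz}(a'))|=\int_{a'}^a\mathcal D(t)\Psi'(t)\,\dd t=W_1+W_2 ,
\]
where $W_1$ is the integral over $\{t:\mathcal D(t)\le K_m\}$. Minkowski's inequality gives $\|W_1\|_{L^s(\mathbf m)}\le(2/3)^{1/s}|\Psi(a)-\Psi(a')|$. The left-hand side of the last display is bounded, so $W_2\le C$, and
\[
\int W_2^s\,\dd\mathbf m\le C\int W_2\,\dd\mathbf m\le CK_m^{1-s}\int_{a'}^a\Psi'(t)\int\mathcal D(t)^s\,\dd\mathbf m\,\dd t\le CK_m^{1-s}.
\]
By \eqref{eq:multi}, $\rho_{l+m}^{1/s}\le(2/3)^{1/s}\rho_l^{1/s}+Ce^{-c\sqrt m}$ for all $l$ and all large $m$. Apply this with $m=i^2$ at the depths $l_i=1^2+\dots+i^2$. We get $\rho_{l_i}\le Ce^{-ci}$. Since $l_i\le i^3$ and $\rho_l$ is non-increasing, the lemma follows from \eqref{eq:g}.
\end{proof}

\begin{lem}\label{lem:low}
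Under \eqref{eq:interior}, $\Delta(\nu_l)\ge c\exp\{-Cl^{1/3}\}$.
\end{lem}

\begin{proof}
By \eqref{eq:lower}, \eqref{eq:reduce} and Lemma \ref{lem:upper}, we already know that $\Delta(\nu_l)\le C\exp\{-c_1l^{1/3}\}$ for some $c_1>0$. Let $L$ be large, $1\le m\le L$, and $K=\lceil\eta L^{1/3}\rceil$, with $\eta>0$ to be chosen. We apply Lemma \ref{lem:shadow} to the random law $\nu_L$, with
\[
R=e^K,\qquad N=\lceil e^{4K}\rceil,\qquad\epsilon=e^{-6K}.
\]
On the set $\mathcal S=\{\max_{j\le m}|S_j|\le K\}$, the left-hand side of \eqref{eq:E} is at most $(1+m)e^{-3K}$. So $\mathcal S\subset\mathcal E$ for large $L$.

Let $\mathbf p_j=M^s\mathbf n_j$. On $\mathcal B_R$ we have $M^s\le CR^4$, and $\Pi(|u|\ge1/R)\le CR^2$. Also $\|\mu_q-\mu_{q_*}\|_{\mathrm{TV}}\le C|q-q_*|$ for $q\in Q$, and $\mu_d(|z|>\epsilon)\le Cd\epsilon^{-\alpha}$. By \eqref{eq:tail} and \eqref{eq:diff},
\[
\|\mathbf p_j-\mathbf p\|_{\mathrm{TV}}\le CR^{-\beta}+CR^6\big\{|q_{L+j}-q_*|+\epsilon^{-2}\Delta(\nu_{L+j-1})^{\alpha/2}\big\}\le Ce^{-\beta K},
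\]
provided that $19\eta<c_1\alpha/2$.

By Donsker's theorem there is $c_0\in(0,1)$ with the following property. For large $K$ and any starting point in $[-K/2,K/2]$, the $\mathbf p$-walk stays in $[-K,K]$ for $K^2$ steps, and ends in $[-K/2,K/2]$, with probability at least $c_0$. Replacing the $K^2$ factors $\mathbf p$ by measures $\mathbf p_j$ changes this mass by at most $(1+Ce^{-\beta K})^{K^2}-1=o(1)$. Concatenating such blocks, the last one possibly incomplete, we obtain
\[
(\mathbf p_1\otimes\dots\otimes\mathbf p_m)(\mathcal S)\ge(c_0/2)^{1+L/K^2}.
\]
Since $e^{2S_m}\ge e^{-K}e^{sS_m}$ on $\mathcal S$, Lemma \ref{lem:shadow} yields
\[
\Delta(\nu_{L+m})\ge ce^{-7K}(c_0/2)^{1+L/K^2}\Delta(\nu_L)\ge\exp\{-CL^{1/3}\}\Delta(\nu_L).
\]
In particular, $\Delta(\nu_l)\ge\exp\{-Cl^{1/3}\}\Delta(\nu_{\lceil l/2\rceil})$ for large $l$. Iterating this bound, and recalling that every $\Delta(\nu_l)$ is positive, proves the lemma.
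\end{proof}

\begin{theorem}[The edge of chaos]\label{thm:edge}
Assume (A1), (A2) and $\chi=1$. Then $D_l\le C/l$ and $D_l^{1/l}\to1$. If $1<s_*<\min(2,1+\alpha)$, then for all large $l$
\[
\exp\{-Cl^{1/3}\}\le D_l\le\exp\{-cl^{1/3}\}.
\]
The condition on $s_*$ always holds if $\alpha=1$ and $\phi$ has a zero.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:reduce}, combined with \eqref{eq:stat} and with Lemma \ref{lem:upper}. The lower bounds follow from \eqref{eq:lower}, combined with Lemma \ref{lem:unstable} and with Lemma \ref{lem:low}. If $\alpha=1$, then $\lambda(1)=\infty$ by Lemma \ref{lem:basic}. By \eqref{eq:lambda2}, $\lambda(2)$ is then a multiple of $\int(\phi')^2/|\phi|$, which is infinite if $\phi$ has a zero. So $1<s_*<2$.
\end{proof}

As for Gaussian weights, the edge is the only place where the convergence to the large-depth limit is slower than exponential. But the decay of $D_l$ on the edge is never slower, in order of magnitude, than the rate $1/l$ found by \citet{Hay19} for Gaussian NNs with smooth activation functions.

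\section{Discussion}\label{sec:disc}

\subsection{The range of the exponent}

The Gaussian criterion corresponds to $s=2$. As $\alpha\to2$, the measure $u^2\Pi(\dd u)$ converges vaguely to $2\sigma_w^2\delta_0$, so $\lambda(2)$ formally becomes $2\sigma_w^2\E[\phi'(Z)^2]$, and $2\sigma_w^2$ is the variance of $\St(2,\sigma_w)$. For $\alpha<2$ this second moment can be misleading. If $\phi=\tanh$ and $\alpha\le1$, then $\lambda(2)=\infty$ on the whole quadrant, including the ordered phase.

It would be equally wrong to minimize over all $s>\alpha$. Let $\phi=\tanh$ and $\alpha<s<1$. On the level curve $\{q_*=q\}$, with $q\ge1$, we have $\sigma_w^\alpha<q/V_0(q)\le Cq$. By \eqref{eq:lambda2} and scaling, $\lambda(s)\le Cq^{(s-1)/\alpha}$, where here $C$ depends only on $\alpha$ and $s$. For large $q$ this is below one along the whole level curve, which nevertheless contains a chaotic arc by Corollary \ref{cor:edge}. On that arc the fractional moments of infinitesimal perturbations along the tree decay, and yet distinct inputs never merge. By the convexity of $\lambda$, the same computation shows that $s_*=1$ on the part of the edge where $q$ is large.

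\subsection{Open problems}

When $s_*\in\{1,2\}$, Theorem \ref{thm:edge} shows only that the decay on the edge is subexponential and $O(1/l)$. We expect power laws when $\lambda'(s_*)\ne0$, but we have not proved matching bounds. We have not identified the constant in front of $l^{1/3}$ either. The monotonicity of $\phi$ is essential in Lemma \ref{lem:shadow}, and we do not know the threshold for bounded activation functions that are not monotone. Finally, all our results let the width grow before the depth, as in Theorem \ref{thm:ffp}. It remains to be seen how far the edge of a Stable NN of finite width lies from the curve of Corollary \ref{cor:edge}.

\end{document}
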